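# When Spurious Features Become Safe: Depth Laws for Node-level Out-of-distribution Generalization on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for node-level OOD generalization aim at the invariant predictor, which discards spurious features. We determine when this is the right target, in the graph model used to justify cross-environment alignment. At every depth $L$, the invariant predictor is either the only minimax predictor, or it is strictly beaten in every environment by one other predictor. The second case occurs exactly when three nodes share three spurious inputs on which their labels act with rank three. We then construct exactly minimax predictors that use no environment labels or test labels and, as depth grows, match the best Lipschitz GNN for the test environment. Both results hold for regression and binary classification. For regression we also determine the accuracy that robustness costs at finite depth. On graphs with balls of comparable size, this cost is exponentially small in the volume of a ball of radius about $L/2$, and the factor $1/2$ cannot be improved.

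## 1 Introduction

Invariant learning approaches Out-Of-Distribution (OOD) generalization by predicting from causal features alone (Arjovsky et al., 2019; Krueger et al., 2021). Its usual justification is that the resulting predictor minimizes the worst-case risk (Rojas-Carulla et al., 2018). Node-level methods have inherited this target (Wu et al., 2022).

Our starting point is *Improved Invariant Learning for Node-level Out-of-distribution Generalization on Graphs*, which we call the LoRe-CIA paper; see also Wang et al. (2024). In its model, labels aggregate causal features over $k$ hops. Spurious features aggregate labels over $m$ hops and are then shifted by the environment. That paper argues that excess depth lets IRM and VREx retain spurious features, and it proposes alignment penalties to remove them.

This leaves a more basic question: should a deep Graph Neural Network (GNN) remove them? Edges let several nodes read the same spurious inputs and coordinate their use of them. We show that this changes which predictor is optimal.

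Our contributions are the following.

1. We give a necessary and sufficient condition, for every graph and depth, under which the invariant predictor cannot be improved (Section 3.2). For graph convolution mechanisms it fails from depth $\max(k,3)$ on, unless the graph is a disjoint union of cliques (Section 3.3).
2. We give an explicit localized reweighting that makes any finite family of smooth GNNs exactly minimax, while nearly matching its best member in the test environment (Section 4.2).
3. We prove upper and lower bounds on the cost of robustness at depth $L$ that match up to constants in the exponent (Sections 4.1 and 5.1).
4. We show that one sequence of minimax predictors asymptotically matches every Lipschitz GNN, including one tuned to the labeled test distribution (Section 5.2).

## 2 Problem Formulation

The graph has node set $V$ with $|V|=N$, and $B(v,r)$ is the ball of radius $r$ around $v$. The normalized adjacency matrix has entries $\tilde A_{uv}=((\deg u+1)(\deg v+1))^{-1/2}$ when $u\in B(v,1)$, and zero otherwise. Its operator norm is one. For vectors, $|\cdot|$ is the Euclidean norm.

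Nodes carry causal features $X_1$, spurious features $X_2$ and labels $Y$. A predictor $f$ has **depth $L$** if each $f_v$ is a measurable function of the features in $B(v,L)$. It may depend on the topology in any way. Our impossibility results therefore cover every $L$-layer GNN.

The risk in environment $\epsilon$ and the OOD objective are

$$R_\epsilon(f)=\frac1N\,\mathbb E|f-Y|^2,\qquad \min_f\ \sup_\epsilon R_\epsilon(f).\tag{1}$$

## 3 A Theoretical Characterization

### 3.1 Theoretical Model Setup

We condition on the graph and on $X_1$, both arbitrary. The data are

$$Y=F+\xi,\qquad X_2=MY+\zeta+\epsilon.\tag{2}$$

The **invariant predictor** $F$ is a function of $X_1$ of depth $k$. The $\xi_v$ are independent and centered, with positive variance and all moments finite. The noise $\zeta\sim\mathcal N(0,I)$ is independent of $\xi$. The environment $\epsilon$ is any vector, or any random vector independent of $(\xi,\zeta)$. The stable mechanisms are taken as known, since our question concerns the target of learning.

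Two cases are of particular interest. Both have $M=\tilde A^m$.

- **Regression.** $F=\tilde A^kX_1$ and $\xi\sim\mathcal N(0,I)$. These are the structural equations of the LoRe-CIA paper.
- **Classification.** $Y_v\in\{0,1\}$ with $\Pr(Y_v=1)=F_v\in[p_*,1-p_*]$, where $p_*>0$. The risk is the Brier score.

The risk $R_{\rm inv}$ of $F$ does not depend on $\epsilon$. Call $f$ **safe** if $R_\epsilon(f)\le R_{\rm inv}$ for every $\epsilon$. It suffices to check deterministic $\epsilon$. We write

$$f=F+g,\qquad X=X_2=\theta+Z,\qquad \theta=MF+\epsilon,\qquad Z=M\xi+\zeta,$$

and call $g$ a *correction*.

**Remark.** The LoRe-CIA paper takes the $\epsilon_v$ independent with a common mean. Safety over all such laws is the same notion. Indeed, the loss is nonnegative, and such a random vector can equal any prescribed vector with probability arbitrarily close to one.

### 3.2 Exactly When the Invariant Predictor Can Be Improved

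In this subsection $M$ is any real matrix, and a node may carry several spurious coordinates. Let $S_v$ be the set of spurious coordinates located in $B(v,L)$.

**Definition 3.1.** A *shared triple at depth $L$* consists of nodes $v_1,v_2,v_3$ and coordinates $u_1,u_2,u_3\in S_{v_1}\cap S_{v_2}\cap S_{v_3}$ with $\det(M_{u_iv_j})\ne0$.

**Theorem 3.2.** *(Depth dichotomy) Let $L\ge k$. The value of (1) is $R_{\rm inv}$, so the safe predictors are exactly the minimax ones.*

1. *If there is no shared triple at depth $L$, every safe depth-$L$ predictor equals $F$ almost everywhere.*
2. *If there is one, some depth-$L$ predictor satisfies $R_\epsilon(f)<R_{\rm inv}$ for every $\epsilon$.*

The proof is in Appendix A.1. Part 2 is an instance of Stein's phenomenon. Part 1 says that this is the only source of improvement: no number of nodes with partly overlapping views can gain anything without a shared triple. To prove it, we average out coordinates until every node still making a correction sees all the remaining ones.

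**Remark.** An affine predictor that uses $X_2$ has unbounded worst-case risk. The improvement is therefore invisible within the linear GNN family of the LoRe-CIA paper.

### 3.3 Three Hops Are Enough

**Corollary 3.3.** *(Graph convolution mechanisms) Let $M=\tilde A^m$ and $L\ge k$.*

1. *For $m=0$, a shared triple exists exactly when three distinct nodes are pairwise within $L$ hops.*
2. *For $m\ge1$ and $L\ge3$, one exists exactly when the graph is not a disjoint union of cliques. The same holds for $L=2$ if $m=1$ or $m$ is even.*
3. *For $m=L=1$, none exists on any graph.*

The proof is in Appendix A.2. For example, take $k=m=1$ and a connected graph that is not complete. The invariant predictor is the unique solution of (1) at depth one, and it is beaten in every environment at depth two.

For independent samples, each spurious coordinate is seen by only one node. No shared triple then exists, whatever the feature dimension.

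## 4 Localized Risk Reweighting: Safe Use of Spurious Features without Environment Labels

This section treats regression, where $R_{\rm inv}=1$.

### 4.1 Loss of Accuracy Due to Limited Depth

Fix a training environment $\epsilon\sim\mathcal N(\mu,\tau^2I)$, and let $F+h$ be a predictor fitted there. Define the **cost of robustness**

$$\Pi_L(h)=\inf\Big\{\tfrac1N\mathbb E_{\rm tr}|g-h|^2:\ F+g\text{ is safe and has depth }L\Big\}.$$

For $m=0$, the Bayes correction is $h_v=(x_v-F_v-\mu_v)/(2+\tau^2)$. In that case $\Pi_L(h)$ is exactly the training risk that a minimax predictor must give up.

Let $\alpha_L$ be the largest fraction of nodes that are pairwise more than $L$ hops apart.

**Proposition 4.1.** *(Packing lower bound) Let $h$ be affine in $x$ and of depth at most $L$, with $|\partial h_v/\partial x_v|\ge a>0$ for all $v$. If $F+g$ has depth $L$ and worst-case risk at most $\bar R$, then*

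$$\tfrac1N\mathbb E_{\rm tr}|g-h|^2\ge\exp\big(-9\bar R/(a^2\alpha_L)\big).$$

*In particular, $\Pi_L(h)\ge\exp(-9/(a^2\alpha_L))$.*

The proof is in Appendix A.3. It shifts a set of nodes that cannot see one another.

### 4.2 Proposed Localized Risk Reweighting

Let $h^1,\dots,h^K$ be candidate corrections of depth $r\ge\max(k,m,1)$. Assume each $h^j_v$ is $C^2$ in $x$, with gradient norm and Hessian operator norm at most $\Lambda$, where $\Lambda\ge1$. Let $b$ bound the size of all $r$-balls.

**Estimating the gain.** Put $D_v=\sum_uM_{uv}\,\partial/\partial x_u$ and $\hat G_v(h)=2D_vh_v-h_v^2$. Gaussian integration by parts (Stein, 1981) gives

$$1-R_\epsilon(F+h)=\frac1N\sum_v\mathbb E\,\hat G_v(h)\tag{3}$$

for every $C^1$ correction that grows polynomially together with its gradient. The statistic $\hat G_v$ needs no labels.

**Windows.** Suppose every $s$-ball has at least $n$ nodes. Choose a ball $B_v$ centered at $v$, of radius at most $s$, with $n\le|B_v|\le bn$. The smallest ball with at least $n$ nodes qualifies. The window of a node $o$ has weights

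$$\omega_{ov}=\frac n{|B_v|}\,\mathbf 1\{o\in B_v\}\in[0,1],\qquad\text{so that }\sum_o\omega_{ov}=n.$$

Fix a window and drop $o$ from the notation. Let $V^+$ be the set of nodes within $r$ hops of the support of $\omega$, and define

$$W=\sum_v\omega_v,\quad T=\sum_v\omega_v|Me_v|^2,\quad U(h)=\sum_v\omega_v\hat G_v(h),\quad q=1+\sum_{u\in V^+}x_u^2 .$$

**Reweighting.** Choose $\eta>0$ with $\delta:=16b\Lambda^2\eta^2\le1$, and put $\Gamma=3\Lambda\delta W+2$. Add the shrinkage candidate $h^0_v=D_v\log q$. Set

$$\ell_0=0,\qquad \ell_j=\eta\big(U(h^j)-\Gamma\big)-\log\frac{Kq}{\eta}\ \ (j\ge1),\qquad p=\operatorname{softmax}(\ell).\tag{4}$$

The window proposes $g^o=\sum_{j=0}^Kp_jh^j$ if $T\ge4$, and $g^o=0$ otherwise. Each node averages its proposals:

$$g_v=\frac1{|B_v|}\sum_{o\in B_v}g^o_v.$$

**Theorem 4.2.** *(Exact safety with an oracle inequality) The predictor $F+g$ has depth $2s+r$ and is safe. If $\eta=n^{-1/3}/(4\Lambda\sqrt b)$, then in every environment*

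$$R_\epsilon(F+g)\le\min_{1\le j\le K}R_\epsilon(F+h^j)+\frac{19\Lambda\sqrt b\,\log\big(Knb\Lambda(\rho_\theta+3)\big)}{n^{2/3}},\qquad\rho_\theta=\frac{\mathbb E|\theta|^2}N.$$

The proof is in Appendix A.4. It allows the best candidate to change from window to window, so different environments may occupy unknown regions of one graph. The small guaranteed gain of $h^0$ pays for every mistaken use of the other candidates.

## 5 OOD Generalization Guarantees

### 5.1 The Cost of Robustness

**Theorem 5.1.** *(Half-radius law) In regression, let $h$ be a candidate as in Section 4.2. Suppose $F+h$ has training error at most $1-\gamma$ at every node, where $\gamma>0$, and $|\mathbb E_{\rm tr}X_v|\le\Lambda$ for all $v$. Let $L\ge r$. If every ball of radius $\lfloor(L-r)/2\rfloor$ has between $n$ and $bn$ nodes, then*

$$\Pi_L(h)\le Ce^{-cn},$$

*where $C,c>0$ depend only on $b,\Lambda,\gamma,\tau$. If $h$ also satisfies the hypothesis of Proposition 4.1, the following hold as $L\to\infty$ with the other parameters fixed.*

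1. *On $d$-dimensional discrete tori of side greater than $2L$, $\ \Pi_L(h)=\exp(-\Theta(L^d))$.*
2. *For $d\ge3$, every $d$-regular graph of girth greater than $L$ has $\Pi_L(h)\le\exp(-\Omega((d-1)^{L/2}))$. There are $d$-regular graphs of arbitrarily large girth on which $\Pi_L(h)=\exp(-\Theta((d-1)^{L/2}))$.*

The proof is in Appendix A.5. On tree-like graphs the cost is thus doubly exponentially small in the depth. Its exponent, in the worst case, is only the square root of the number of nodes the predictor sees.

For every $m$, bounded degrees and bounded means, the hypotheses hold for $h_v=M_{vv}(x_v-\mathbb E_{\rm tr}X_v)/\operatorname{Var}_{\rm tr}(X_v)$.

### 5.2 Optimality in the Test Environment

Let $\mathcal H(r,\Lambda)$ consist of predictors $H$ for which $H_v$ is an isomorphism-invariant function of the rooted subgraph on $B(v,r)$ and its features. We require this function to be $\Lambda$-Lipschitz in the features and at most $\Lambda$ in absolute value at zero. On graphs of bounded degree, every fixed ReLU graph convolutional network lies in such a class.

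**Theorem 5.2.** *(Minimax and test-optimal at once) Consider regression or classification, and fix $k,m,p_*$ and a degree bound $\Delta$. There are predictors $f^{(n)}$, defined on every graph of maximum degree at most $\Delta$ whose components have at least $n$ nodes, with the following properties.*

1. *Each $f^{(n)}$ is safe, and its depth is bounded independently of the graph.*
2. *For all $r,\Lambda,\rho$,*

$$\limsup_{n\to\infty}\ \sup\Big[R_\epsilon(f^{(n)})-\inf_{H\in\mathcal H(r,\Lambda)}R_\epsilon(H)\Big]\le0 .$$

*The supremum is over all such graphs and all $X_1,\epsilon$ with $\frac1N\sum_v(X_{1,v}^4+\mathbb E\epsilon_v^4)\le\rho$.*

The proof is in Appendix A.6.

**Remark.** In regression with $\epsilon_v$ i.i.d. $\mathcal N(\mu,\tau^2)$, the Bayes predictor that sees the whole graph and knows the environment is

$$F+M\big(M^2+(1+\tau^2)I\big)^{-1}(X-MF-\mu\mathbf 1).$$

Polynomials in $\tilde A$ approximate this filter in operator norm, uniformly over graphs. So $f^{(n)}$ approaches the Bayes risk for every $\mu$ and $\tau$. For $m=\tau=0$, that risk is half of $R_{\rm inv}$.

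## 6 Related Work

### 6.1 Invariant Learning and Adaptation

Minimax properties of invariant prediction are studied by Rojas-Carulla et al. (2018) and Kühne et al. (2026). Rothenhäusler et al. (2021) trade accuracy against robustness to additive shifts. Eastwood et al. (2023) prove consistent label-free use of conditionally independent unstable features, and Gupta et al. (2023) adapt through unlabeled context. These adaptation results concern independent samples. They do not give exact minimaxity at a finite context size.

For nodes, Wu et al. (2022), the LoRe-CIA paper and Wang et al. (2024) study how to reach the invariant predictor. Our results say when one should go beyond it.

### 6.2 Shrinkage and Aggregation

The dimension-three threshold for unrestricted estimators is due to Stein (1956), with general location families treated by James and Stein (1961) and Brown (1966). Our three-node rule adapts Stein's, and Lemma A.2 uses the method of Blyth (1951). Lemma A.1 is a Hunt–Stein type averaging argument.

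Bayes estimation under a worst-case constraint goes back to Hodges and Lehmann (1952). Equation (4) draws on minimax multiple shrinkage (George, 1986) and exponential weighting of risk estimates (Leung and Barron, 2006). Inequality (6) is an analogue of the IMS localization formula. Barnhard (2026) uses Stein's risk estimate to average spatial shrinkage rules. To our knowledge, the criterion for overlapping receptive fields, the half-radius law and Theorem 5.2 are new.

## 7 Conclusion

In model (2), removing spurious features is necessary for minimax prediction exactly when no shared triple exists. With enough depth, minimax robustness is compatible with test-optimal accuracy.

The results concern known mechanisms, additive shifts and squared loss averaged over nodes. If an environment may also set $M=0$, then $F$ is the Bayes predictor there and cannot be improved everywhere. We do not claim that the rate in Theorem 4.2 is optimal.

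## A Proofs

Constants $C,c>0$ may change from line to line. We use the elementary inequality

$$\kappa+|t|^2\le2(1+|z|^2)(\kappa+|t+z|^2)\qquad(\kappa\ge1).\tag{5}$$

### A.1 Proof of the Depth Dichotomy

Let $S$ be a set of spurious coordinates. An *$S$-rule with bound $\beta$* is a correction $g$ such that $g_v$ depends only on $x_{S\cap S_v}$ and

$$\mathbb E|g(\theta+Z_S)-\xi|^2\le\beta\quad\text{for all }\theta\in\mathbb R^S.$$

It is safe if $\beta=\mathbb E|\xi|^2$ is a bound. The density of $Z_S$ is bounded, continuous and positive, so every rule with a finite bound lies in $L^2_{\rm loc}$. We identify functions that agree almost everywhere.

**Lemma A.1.** *(Deleting a coordinate) Let $g$ be an $S$-rule and $u\in S$. There is an $(S\setminus\{u\})$-rule $g'$ with the same bound such that $g'_v=g_v$ whenever $u\notin S_v$.*

*Proof.* Write $x=(x',x_u)$, and let $g^t(x')=\frac1{2t}\int_{-t}^tg(x',w)\,dw$. Fix $\theta'$ and $R>0$, and average the risk bound over $\theta_u\in[-t-R,t+R]$. On the event $|Z_S|\le R$, the variable $\theta_u+Z_u$ sweeps over all of $[-t,t]$. Nonnegativity of the loss and Jensen's inequality give

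$$\mathbb E\big[\mathbf 1\{|Z_S|\le R\}\,|g^t(\theta'+Z')-\xi|^2\big]\le(1+R/t)\beta .$$

On this event, $Z'$ has a subprobability density that is bounded above, and is bounded below on the ball of radius $R/2$. Hence $(g^t)_{t\ge1}$ is bounded in $L^2_{\rm loc}$. It converges weakly there to some $g'$ along a sequence $t\to\infty$.

The left side is a convex continuous functional on $L^2$ of a ball, so it is weakly lower semicontinuous. Letting $t\to\infty$ and then $R\to\infty$ gives the bound $\beta$ for $g'$ at every $\theta'$.

Functions that ignore given coordinates form a closed subspace, so the limit preserves locality. If $u\notin S_v$, then $g^t_v=g_v$ for all $t$. ∎

Deleting all coordinates leaves a constant correction, whose total risk is at least $\mathbb E|\xi|^2$. This proves that $F$ is minimax.

**Lemma A.2.** *(Rank two is not enough) Let $g$ be a safe $S$-rule and $I=\{v:g_v\neq0\}$. If $\operatorname{rank}M_{S,I}\le2$, then $g=0$.*

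*Proof.* Factor $M_{S,I}=PQ$ through $\mathbb R^2$. Put $\Xi=Q\xi_I$ and $Z^0=Z_S-P\Xi$, so that $Z^0$ is independent of $\xi_I$. At $\theta=Pt$ we have $X_S=Z^0+P(t+\Xi)$, and safety reads

$$\mathbb E|g|^2\le2\sum_{v\in I}\mathbb E[\xi_vg_v].$$

In particular, $\mathbb E|g|^2\le4\mathbb E|\xi|^2$ for every $t$.

Let $\psi$ be Lipschitz and compactly supported on $\mathbb R^2$. Define

$$\nu(w)=\mathbb E\,\psi(w-\Xi)^2,\qquad a_v(w)=\mathbb E[\xi_v\psi(w-\Xi)^2].$$

Integrate the safety inequality against $\psi(t)^2dt$ and substitute $w=t+\Xi$:

$$\mathcal E:=\int\psi(t)^2\,\mathbb E|g|^2\,dt=\sum_{v\in I}\mathbb E\!\int\nu(w)\,g_v(Z^0+Pw)^2dw\le2\sum_{v\in I}\mathbb E\!\int a_v(w)\,g_v(Z^0+Pw)\,dw .$$

Cauchy–Schwarz gives $\mathcal E\le4\sum_{v\in I}\int a_v^2/\nu$, with $0/0=0$.

Let $\Xi'$ be an independent copy of $\Xi$. Since $\xi_v$ is centered, $a_v(w)=\mathbb E[\xi_v(\psi(w-\Xi)^2-\psi(w-\Xi')^2)]$. Factoring the difference of squares and applying Cauchy–Schwarz gives

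$$a_v(w)^2\le4\nu(w)\,\mathbb E\big[\xi_v^2(\psi(w-\Xi)-\psi(w-\Xi'))^2\big].$$

Therefore

$$\mathcal E\le16\,\mathbb E\big[|\xi_I|^2|\Xi-\Xi'|^2\big]\int|\nabla\psi|^2.$$

Take $\psi(t)=\min\{1,(1-\log|t|/\log R)_+\}$. It equals one on the unit disc, and $\int|\nabla\psi|^2=2\pi/\log R\to0$. So $\mathbb E|g|^2=0$ for almost every $t$ in the disc. Positivity of the density gives $g=0$. ∎

**Part 1.** Suppose a nonzero safe correction exists. Choose a minimal $S$ that admits a nonzero safe $S$-rule $g$. If $g_v\ne0$, then $S\subseteq S_v$, since otherwise Lemma A.1 deletes a coordinate of $S\setminus S_v$ and keeps $g_v$. By Lemma A.2, $M_{S,I}$ has a nonsingular $3\times3$ submatrix. This is a shared triple.

**Part 2.** Let $S=\{u_1,u_2,u_3\}$, let $M_0$ be the nonsingular submatrix, and let $\sigma_i^2=\operatorname{Var}\xi_{v_i}$. Write $M_0^{-1}X_S=t+Z'$ with $t=M_0^{-1}\theta_S$. Then $\mathbb E[\xi_{v_i}Z']=\sigma_i^2e_i$.

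For $\kappa\ge1$ put $\varphi(w)=w/(\kappa+|w|^2)$ on $\mathbb R^3$. Define

$$g_{v_i}=a\sigma_i^{-2}\varphi_i(M_0^{-1}x_S),$$

and set all other corrections to zero.

Let $Q=\kappa+|t|^2$. We have $\operatorname{div}\varphi(t)\ge1/Q$, and the second derivatives of $\varphi$ at $w$ are at most $C(\kappa+|w|^2)^{-3/2}$. Taylor's formula and (5) give

$$\sum_i\sigma_i^{-2}\,\mathbb E[\xi_{v_i}\varphi_i(t+Z')]\ge\frac1Q-\frac C{Q^{3/2}},\qquad\sum_i\sigma_i^{-4}\,\mathbb E\varphi_i(t+Z')^2\le\frac CQ .$$

Here $C\ge1$ depends only on upper bounds for the moments of $\xi_{v_i}$ and $Z'$, and a lower bound for the $\sigma_i$. With $\kappa=4C^2$ and $a=1/(2C)$,

$$N\big(R_{\rm inv}-R_\epsilon(F+g)\big)\ge\frac a{2(\kappa+|t|^2)}>0.\qquad∎$$

### A.2 Proof of Corollary 3.3

A minor of the identity is nonzero exactly when its row and column sets agree. This gives part 1. For $m=L=1$, every eligible submatrix has entries $(\deg u+1)^{-1/2}(\deg v+1)^{-1/2}$, so it has rank one. This gives part 3.

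For part 2, a shared triple lies in one component, and on a clique $\tilde A^m$ has rank one. Any graph that is not a disjoint union of cliques has an induced path on three nodes. Let $E$ be the $N\times3$ matrix selecting them. Up to positive diagonal factors, $E^\top\tilde AE$ has rows $(1,1,0),(1,1,1),(0,1,1)$, with determinant $-1$. This settles $m=1$.

By symmetry, $\ker\tilde A^j=\ker\tilde A$, so $\tilde A^jE$ has rank three for all $j\ge1$. For even $m$, the matrix $E^\top\tilde A^mE$ is therefore positive definite. For odd $m$, so is $(\tilde AE)^\top\tilde A^mE$. The nonzero rows of $\tilde AE$ are indexed by nodes within three hops of all three path nodes. On those rows, $\tilde A^mE$ must have rank three. ∎

### A.3 Proof of the Packing Lower Bound

Let $I$ be a set of $\alpha_LN$ nodes pairwise more than $L$ apart. Let $\mathbb E_t$ refer to the training environment shifted by $t\mathbf 1_I$, where $t=3\sqrt{\bar R}/(a\sqrt{\alpha_L})$. Within $B(v,L)$, for $v\in I$, only $x_v$ is shifted. Hence

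$$|(\mathbb E_t-\mathbb E_0)h_I|\ge ta\sqrt{\alpha_LN}=3\sqrt{\bar RN}.$$

In every environment, $|\mathbb Eg|=|\mathbb E(g-\xi)|\le\sqrt{\bar RN}$. It follows that $|(\mathbb E_t-\mathbb E_0)(g-h)_I|^2\ge\bar RN\ge N$.

For $v\in I$, the two laws of $X_{B(v,L)}$ are Gaussian, with a common covariance at least the identity and means differing by $te_v$. Their $\chi^2$ divergence is at most $e^{t^2}$. By Cauchy–Schwarz,

$$\big((\mathbb E_t-\mathbb E_0)(g_v-h_v)\big)^2\le e^{t^2}\,\mathbb E_0(g_v-h_v)^2 .$$

Summing over $v\in I$ proves the claim. ∎

### A.4 Proof of Theorem 4.2

The depth bound follows from the construction, and $g$ meets the conditions of (3). Fix a window with $T\ge4$. Write $\langle y,z\rangle=\sum_v\omega_vy_vz_v$, with norm $\|\cdot\|$, and put $U_j=U(h^j)$. For a scalar function $\phi$, let $D\phi=(D_v\phi)_v$. Since $\omega_v\le1$ and $M$ has operator norm one, $\|D\phi\|\le|\nabla\phi|$.

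**Step 1: mixing.** Use $Dp_j=p_j(D\ell_j-\sum_ip_iD\ell_i)$ and complete the square:

$$U(g^o)=\sum_{j=0}^Kp_j\Big(U_j+\|h^j-g^o\|^2+2\langle h^j-g^o,D\ell_j\rangle\Big)\ge\sum_{j=0}^Kp_j\big(U_j-\|D\ell_j\|^2\big).\tag{6}$$

**Step 2: the shrinkage candidate.** On the window, $h^0_v=2(M^\top x)_v/q$, and $\|M^\top x\|^2\le q-1$. Therefore

$$U_0=\frac{4T}q-\frac{12\|M^\top x\|^2}{q^2}\ge\frac4q,\qquad\|h^0\|^2=\|D\log q\|^2\le1 .$$

**Step 3: the other candidates.** For $h=h^j$ with $j\ge1$,

$$\nabla U_j=2\sum_v\omega_v(\nabla^2h_v\,Me_v-h_v\nabla h_v).$$

Each coordinate appears in at most $b$ summands. Also $\|h\|^2\le2\Lambda W-U_j$, because $|D_vh_v|\le\Lambda$. Hence

$$|\nabla U_j|^2\le8b\Lambda^2(W+\|h\|^2)\le8b\Lambda^2(3\Lambda W-U_j).\tag{7}$$

It follows that $\|D\ell_j\|^2\le\delta(3\Lambda W-U_j)+2=\Gamma-\delta U_j$. With $V_j=U_j-\Gamma$, inequality (6) yields

$$U(g^o)\ge\frac{4p_0}q+(1+\delta)\sum_{j\ge1}p_jV_j .\tag{8}$$

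**Step 4: safety.** We have $p_j=p_0\eta e^{\eta V_j}/(Kq)$, and $ye^y\ge-1/e$ for all real $y$. So (8) gives $U(g^o)\ge(4-2/e)p_0/q>0$. Windows with $T<4$ have $U(g^o)=0$. Since $\hat G_v$ is concave and the weights $\omega_{ov}/n$ are constants summing to one,

$$\sum_v\hat G_v(g)\ge\frac1n\sum_oU^{(o)}(g^o)\ge0.\tag{9}$$

By (3), $F+g$ is safe.

**Step 5: the oracle inequality.** For $j\ge1$ we have $\eta V_j\ge\ell_j$. The entropy of $p$ is at most $\log(K+1)$, so $\sum_jp_j\ell_j\ge\max_j\ell_j-\log(K+1)$. Thus (8) gives $U(g^o)\ge(1+\delta)y$, where $y=(\max_j\ell_j-\log(K+1))/\eta$. Together with $U(g^o)\ge0$, this implies

$$U(g^o)\ge y\ge\max_{j\ge1}U_j-\Gamma-\frac1\eta\log\frac{K(K+1)q}\eta .$$

For deterministic $\epsilon$, every candidate satisfies

$$\mathbb E\hat G_v(h)\le\mathbb E\big[\mathbb E(\xi_v\mid X)^2\big]=e_v^\top M^\top(MM^\top+I)^{-1}Me_v\le|Me_v|^2.\tag{10}$$

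The bound $|Me_v|^2$ extends to random $\epsilon$ by conditioning. So a window with $T<4$ loses at most $4$ in expectation.

Next, $\sum_oW_o=nN$. Each $v$ belongs to at most $bn$ windows, so $\sum_o(q_o-1)\le nb^2|x|^2$. Hence $\frac1N\sum_o\mathbb Eq_o\le nb^2(\rho_\theta+3)$. By (3), (9) and Jensen's inequality,

$$1-R_\epsilon(F+g)\ge\frac1{nN}\sum_o\max_{j\ge1}\mathbb EU^{(o)}(h^j)-3\Lambda\delta-\frac4n-\frac1{\eta n}\log\frac{K(K+1)nb^2(\rho_\theta+3)}\eta .$$

The first term on the right is at least $1-\min_jR_\epsilon(F+h^j)$. For the stated $\eta$, we have $\delta=n^{-2/3}$, and the argument of the logarithm is at most $(Knb\Lambda(\rho_\theta+3))^3$. The three error terms contribute the constants $3$, $4$ and $12$. ∎

### A.5 Proof of the Half-radius Law

If $n<4b/\gamma$, take $g=0$. This suffices because $\mathbb E_{\rm tr}\hat G_v(h)\ge0$ gives $\mathbb E_{\rm tr}h_v^2\le2\Lambda$.

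Otherwise, apply Section 4.2 with $K=1$, $B_v=B(v,\lfloor(L-r)/2\rfloor)$ and $\delta=\gamma/(12\Lambda)$. Each window has $n/b\le W\le bn$ and $\Gamma=\gamma W/4+2$. By (10), $T\ge\mathbb E_{\rm tr}U_1\ge\gamma W\ge4$.

By (7), the function $\Phi=(3\Lambda W-U_1)^{1/2}$ is $\sqrt{2b}\,\Lambda$-Lipschitz, and $\|h\|\le\Phi$. Moreover, $\mathbb E_{\rm tr}\Phi\le((3\Lambda-\gamma)W)^{1/2}$. The covariance of $X$ is at most $(2+\tau^2)I$, so Gaussian concentration gives

$$\Pr(U_1<\gamma W/2)\le e^{-cn},\qquad\mathbb E_{\rm tr}\Phi^4\le Cn^2 .$$

When $U_1\ge\gamma W/2$, we have $p_0\le e^{-\ell_1}\le(q/\eta)e^{2\eta-\eta\gamma W/4}$. Since $\mathbb E_{\rm tr}q\le Cn$, it follows that $\mathbb E_{\rm tr}p_0\le Ce^{-cn}$.

Now $\|g^o-h\|=p_0\|h^0-h\|\le p_0(1+\Phi)$. Cauchy–Schwarz gives $\mathbb E_{\rm tr}\|g^o-h\|^2\le Ce^{-cn}$. By Jensen's inequality, $|g-h|^2\le\frac1n\sum_o\|g^o-h\|^2$, with each norm taken in its own window. This proves the upper bound.

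On a torus, balls of radius $L$ and $\lfloor(L-r)/2\rfloor$ both have $\Theta(L^d)$ nodes. A maximal packing gives $\alpha_L\ge1/|B(v,L)|$, so Proposition 4.1 proves part 1.

On a $d$-regular graph of girth greater than $L$, the balls $B_v$ have a common size $\Theta((d-1)^{L/2})$. This gives the upper bound in part 2.

For the lower bound, let $t=\lceil L/2\rceil$. Take $d$ copies of the radius-$t$ ball in the $d$-regular tree, and join the $d$ copies of each leaf into a clique. The resulting graph is connected and $d$-regular. Every finite connected graph has finite covers of arbitrarily large girth, by residual finiteness of free groups.

In such a cover, the lifted trees partition the nodes, and each is the $t$-ball around its root. The roots are therefore pairwise more than $2t\ge L$ apart. Thus $\alpha_L\ge c(d-1)^{-L/2}$, and Proposition 4.1 applies. ∎

### A.6 Proof of Theorem 5.2

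#### A.6.1 Reduction to finitely many candidates

Let $z_v$ be the feature vector on $B(v,r)$. There are finitely many rooted $r$-balls of maximum degree $\Delta$. By Arzelà–Ascoli and linear growth, $\mathcal H(r,\Lambda)$ is totally bounded in the norm $\sup|H_v|/(1+|z_v|^2)$. Convolution with a narrow isotropic Gaussian changes $H$ uniformly little, preserves isomorphism invariance, and bounds the Hessian.

So there is one list $H^1,H^2,\dots$ of smooth predictors, each of finite depth with bounded gradient and Hessian, whose initial segments contain arbitrarily fine nets of every class.

The moment condition gives $\frac1N\sum_v\mathbb E(1+|z_v|^2)^2\le C(r,\rho)$. Approximation within $\lambda\le1$ in the above norm therefore changes the risk by at most $C(r,\Lambda,\rho)\lambda$. It suffices to prove the following.

**Claim.** *For each $K$, each $\lambda>0$ and all sufficiently large $n$, there is a safe predictor, of depth bounded independently of the graph, whose risk is at most $\min_{j\le K}R_\epsilon(H^j)+\lambda(1+\rho)$ for every $\rho$.*

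Indeed, take $\lambda=1/K$ and let $K$ grow sufficiently slowly with $n$, using $f^{(n)}=F$ for small $n$. By conditioning, it is enough to prove the claim for deterministic $\epsilon$.

For regression, the claim is Theorem 4.2 with $h^j=H^j-F$ and $s=n$, since $\rho_\theta\le C(1+\rho)$.

#### A.6.2 The classification case

Clip the $H^j$ to $[0,1]$, which does not increase their loss. Let $r$ be a common depth and $b$ a bound on the size of $r$-balls. The realized gain

$$G^j_v=(F_v-Y_v)^2-(H^j_v-Y_v)^2$$

lies in $[-1,1]$. Its mean $\gamma^j_v$ is a function of $\epsilon_B$, where $B=B(v,r)$. This function is $1$-Lipschitz because of the Gaussian noise $\zeta$.

**Step 1: conservative estimates.** Fix $\delta,R>0$. We construct functions $\hat G^j_v$ of $X_B$, bounded uniformly over graphs, nodes and $X_1$, with

$$\gamma^j_v-2\delta-2\cdot\mathbf 1\{|\epsilon_B|_\infty>R\}\le\mathbb E\hat G^j_v\le\gamma^j_v .\tag{11}$$

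Let $\bar Z=(MY+\zeta)_B$. Its characteristic function is real-analytic, so it is nonzero on a dense set. Hence no nonzero finite signed measure has zero convolution with the law of $\bar Z$. By Hahn–Banach, the functions $t\mapsto\mathbb E\phi(t+\bar Z)$, for $\phi\in C_c(\mathbb R^B)$, are dense in $C_0(\mathbb R^B)$.

Fix a continuous, compactly supported $\chi$ with values in $[0,1]$ that equals one on $[-R,R]^B$. Choose $\phi$ so that $\mathbb E\phi(\cdot+\bar Z)$ is uniformly within $\delta$ of $\chi\cdot(\gamma^j_v+1)$. Then $\hat G^j_v=\phi-1-\delta$ satisfies (11).

For uniformity, the possible targets lie in a compact set by Arzelà–Ascoli. The possible laws of $\bar Z$ form a compact set in total variation, since they depend continuously on the label probabilities and involve finitely many local matrices. A $\phi$ with error $\delta/2$ for one target and law has error at most $\delta$ on a neighborhood of that pair. Finitely many choices of $\phi$ therefore suffice.

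**Step 2: the predictor.** Let $n>\max(\Delta+1,3)$. Choose a maximal set of centers pairwise more than $2n$ apart, and assign each node to a nearest center. Each cell contains the $n$-ball of its center and lies within its $2n$-ball. In particular, it has $W\ge n$ nodes.

Some node lies at distance exactly two from the center. Applying Appendix A.2 to the resulting induced path gives a shared triple inside the cell, with coordinate set $S$. For $m=0$ the path itself serves. Appendix A.1, Part 2, then gives a correction $J$ on the cell whose expected total gain is at least $c_0/(1+|\epsilon_S|^2)$. The constant $c_0>0$ is uniform, since only finitely many minors occur, the moments are bounded, and the variances are at least $p_*(1-p_*)$.

With sums over the cell, put

$$U_j=\sum_v\hat G^j_v,\qquad E_j=U_j-\sum_vG^j_v,\qquad t_*=\sqrt W\log\big(W^3(1+|X_S|^2)\big).$$

Select an $H^j$ maximizing $U_j$ if that maximum is at least $t_*$, and select $F$ otherwise. Let $G$ be the realized total gain of the selection. On the cell, output

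$$(1-1/W)\cdot(\text{selection})+(1/W)\cdot(F+J).$$

This predictor has depth at most $4n+r+m+k$.

**Step 3: safety.** By (11), $\mathbb EE_j\le0$. The variable $E_j$ depends on at most $CW$ independent pairs $(Y_u,\zeta_u)$, and changing one pair changes it by at most $C$. The bounded differences inequality gives $\mathbb Ee^{2E_j/\sqrt W}\le C$. By (5) and Cauchy–Schwarz,

$$\Pr(E_j\ge t_*)\le\mathbb E\frac{e^{E_j/\sqrt W}}{W^3(1+|X_S|^2)}\le\frac C{W^3(1+|\epsilon_S|^2)} .$$

We have $G\ge-W$, and $G<0$ requires $E_j\ge t_*$ for some $j$. By convexity of the loss, the expected gain of the output is at least

$$\frac{c_0/W-CK/W^2}{1+|\epsilon_S|^2}.$$

Once $n>CK/c_0$, this is positive for every $\epsilon$.

**Step 4: accuracy.** In both selection cases,

$$G\ge\max_jU_j-t_*-\sum_j(E_j)_+ .$$

Here $\mathbb E(E_j)_+\le C\sqrt W$, and Jensen's inequality gives $\mathbb Et_*\le\sqrt W\big(\log(CW^4)+|\epsilon_S|^2/W\big)$. Mixing with $F+J$ costs at most one per cell in expectation. The sets $S$ of different cells are disjoint. Summing over cells and using (11), the excess risk over the best $H^j$ is at most

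$$2\delta+\frac{2b|\epsilon|^2}{NR^2}+\frac{C(\log n+|\epsilon|^2/N)}{\sqrt n},$$

where $C$ does not depend on $n$, the graph, $X_1$ or $\epsilon$. Since $|\epsilon|^2/N\le1+\rho$, choosing $\delta$ small, then $R$ large, then $n$ large proves the claim. ∎
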